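# Dynamic Price Discrimination in Real-Time Peer-to-Peer Electricity Markets Cleared by Online ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time peer-to-peer (P2P) electricity market can be cleared by the online consensus alternating direction method of multipliers (OC-ADMM), which runs and settles one iteration per time step. Since every iterate is paid, a participant may gain by keeping the negotiation out of equilibrium. We determine this gain for one informed retailer that has a constant wholesale price and an unrestricted link to each of $N$ truthful peers. The peers have time-invariant convex costs, may abstain, and resell over an arbitrary network with trade limits. Trades are settled at the consensus quantities. If the negotiation is run to convergence, the best profit per step is a max-min value $M$. We prove that online operation over $T$ steps with penalty $\sqrt T$ replaces $M$ by the min-max value $V$ of the same function. The optimal profit is $VT-\Theta(T^{3/4})$ if $V>M$, and $MT+O(\sqrt T)$ otherwise. Moreover, $V\le NM$, and the factor $N$ is best possible. With penalty $1/\sqrt T$, the optimal profit is $MT+O(\sqrt T)$ in every such market.

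**Index Terms**—Peer-to-peer electricity market, online consensus ADMM, market power, price discrimination, resale.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\Omega,\ \omega_n$ | Set of peers, and peer neighbors of $n$ |
| $C_n,\ X_n$ | Cost function and injection range |
| $I_{nm},\ J_{nm}$ | Ranges of a proposal and of a balanced trade |
| $c,\ \rho,\ T$ | Wholesale price, penalty factor, horizon |
| $E,\ F,\ \lambda$ | Proposal, consensus quantity, price |
| $x_n=(s_n,p_n)$ | Net injection and marginal price of a peer |
| $\Pi_T$ | Optimal total profit of the retailer |
| $M,\ V$ | Max-min and min-max profit per step |

## I. INTRODUCTION

P2P markets allow small agents to buy from each other. This limits the power of their retailer: if it charges one customer more than another, the second can resell to the first. In real time, however, a full negotiation at every step is too expensive. Guo *et al.* [1], building on online ADMM [2], therefore proposed to run one iteration per step and to settle its outcome. They set the penalty factors to $\sqrt T$ and assume that all agents are truthful.

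This design turns the transients of an algorithm into payments. Does resale still restrain a retailer that never lets the algorithm converge?

Existing works address the detection of self-interested deviations from ADMM [3], stealthy attacks on P2P trading [4], deviations from iterative bidding [5], and market power under a given platform pricing rule [6]. To our knowledge, none determines the optimal profit when every ADMM iterate is settled.

The closest results concern play against learning algorithms. Mean-based learners can be exploited beyond the one-shot optimum [7], [8]. Optimal play against them is described by a control problem [8], and optimizing against a learner is computationally hard in general [9]. Suitable gradient-ascent bidders hold an auctioneer to its one-shot revenue, even when there are several of them [10], but these bidders do not trade with each other. Gradient ascent can be manipulated in a particular $3\times3$ game [11]. Here we obtain the exact long-run value against a whole network of interacting learners, together with the order of the next term. The contributions are as follows, under Assumption 1 below.

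- We show that a large penalty reverses the order of moves. In a converged market, resale responds to the retailer's prices. Online, the retailer earns as if its prices responded to resale.
- We give a periodic strategy that attains this value. Whenever manipulation pays, its $T^{3/4}$ loss is of optimal order. Its trade mismatches vanish uniformly as $T$ grows.
- We prove that manipulation multiplies the long-run profit by at most $N$, that this is tight, and that penalty $1/\sqrt T$ removes the long-run gain.

Section II gives the model and Section III constructs the strategy. Section IV states the main results, Section V treats two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. REAL-TIME P2P MARKET WITH A STRATEGIC RETAILER

### A. Peer-to-Peer Trading

The peers $\Omega=\{1,\dots,N\}$ form an undirected graph with neighbor sets $\omega_n$. The retailer is agent $0$, and $\omega_n^+=\omega_n\cup\{0\}$. At step $t$, peer $n$ proposes to sell $E_{nm,t}$ to $m$, with purchases counted as negative. Its constraints are

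$$E_n=\sum_{m\in\omega_n^+}E_{nm}\in X_n,\qquad E_{nm}\in I_{nm}.\tag{1}$$

As in [1], the two penalty factors are equal. Peer $n$ minimizes

$$C_n(E_n)+\sum_{m\in\omega_n^+}\Big[-\lambda_{nm,t-1}E_{nm}+\frac\rho2(E_{nm}-F_{nm,t-1})^2+\frac\rho2(E_{nm}-E_{nm,t-1})^2\Big]\tag{2}$$

subject to (1). The retailer chooses its proposals $E_{0n,t}$ freely. Every link then updates

$$F_{nm,t}=\frac{E_{nm,t}-E_{mn,t}}2,\qquad \lambda_{nm,t}=\lambda_{nm,t-1}-\rho\,\frac{E_{nm,t}+E_{mn,t}}2.\tag{3}$$

All variables start at zero. We call $|E_{nm,t}+E_{mn,t}|$ the *mismatch*.

**Assumption 1.**

- (a) Each $X_n$ is a compact interval containing $0$. The cost $C_n$ is time-invariant, convex and Lipschitz on $X_n$, and $+\infty$ outside.
- (b) Between peers, $I_{nm}$ is a compact interval containing $0$, and $J_{nm}=I_{nm}\cap(-I_{mn})$ has positive length.
- (c) The retailer knows the data and can buy or sell at the wholesale price $c$. Its links are unrestricted: $I_{n0}=\mathbb R$.
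- (d) Each trade is settled at the quantity $F_{nm,t}$ and the price $\lambda_{nm,t}$.

The projection step of [1] is discussed in Section IV-B, and restricted retailer links in Section V-B.

### B. Profit Maximization Problem

The retailer's profit at step $t$, and its optimal total profit, are

$$\pi_t=\sum_n(\lambda_{0n,t}-c)F_{0n,t},\qquad \Pi_T=\sup\sum_{t=1}^T\pi_t,\tag{4}$$

where the supremum is over all sequences of proposals.

Let $\Gamma_n=\{(s,p):p\in\partial C_n(s)\}$ be the supply curve of peer $n$, and let $\Gamma=\prod_n\Gamma_n$. Let $Y$ be the set of balanced peer trades $y_{nm}=-y_{mn}\in J_{nm}$, and write $y_n=\sum_{m\in\omega_n}y_{nm}$. A peer in state $(s_n,p_n)$ buys $y_n-s_n$ from the retailer. Accordingly, define

$$L(x,y)=\sum_n(p_n-c)(y_n-s_n),\qquad R_n(z)=\sup_{(s,p)\in\Gamma_n}(p-c)(z-s),\tag{5}$$

$$M=\max_{x\in\Gamma}\min_{y\in Y}L(x,y),\qquad V=\min_{y\in Y}\sup_{x\in\Gamma}L(x,y)=\min_{y\in Y}\sum_nR_n(y_n).\tag{6}$$

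Here $R_n(z)$ is the monopoly profit from a peer that has already promised $z$ to its neighbors. It is convex, so $V$ is the value of a convex network flow problem.

Subtracting $c$ from all prices and $cE_n$ from all costs leaves trades and profits unchanged. **All derivations use this normalization.** The wholesale price is then zero, and the initial prices equal a constant $\lambda_0$. The letter $K$ denotes constants that depend only on the market data, and never on $\rho$, $T$ or the strategy.

Let $G$ be a common Lipschitz constant of the costs. The part $\Gamma_n^0$ of $\Gamma_n$ with $|p|\le G$ is compact and contains a point above every $s\in X_n$. Prices above $G$ occur only at $s=\max X_n$, and prices below $-G$ only at $s=\min X_n$. Hence $R_n=+\infty$ outside $X_n$, while on $X_n$ it equals the finite convex function

$$R_n^0(z)=\max_{(s,p)\in\Gamma_n^0}p(z-s).$$

Clipping prices to $[-G,G]$ does not decrease $\min_yL(x,y)$, because $0\in X_n$ and $0\in J_{nm}$. Thus both values in (6) are attained, and $0\le M\le V<\infty$.

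## III. STRATEGY OF THE RETAILER

### A. An Exact Profit Identity

Write $Dz_t=z_t-z_{t-1}$. By (3), $D\lambda_{nm,t}=\rho(F_{nm,t}-E_{nm,t})$. The constraints (1) are polyhedral and $C_n$ has a finite convex extension, so the KKT conditions of (2) are necessary and sufficient. They require a state $x_{n,t}=(s_{n,t},p_{n,t})\in\Gamma_n$ with $s_{n,t}=E_{n,t}$, and numbers $\nu_{nm,t}$ normal to $I_{nm}$ at $E_{nm,t}$, such that

$$p_{n,t}+\nu_{nm,t}=\lambda_{nm,t}-\rho DF_{nm,t}-\rho DE_{nm,t}.\tag{7}$$

Equivalently,

$$E_{nm,t}=\operatorname{proj}_{I_{nm}}\Big[\frac{E_{nm,t-1}+F_{nm,t-1}}2+\frac{\lambda_{nm,t-1}-p_{n,t}}{2\rho}\Big].\tag{8}$$

Subtracting (7) at the two ends of a peer link gives

$$4\rho\,DF_{nm,t}=p_{m,t}-p_{n,t}-\xi_{nm,t},\qquad \xi_{nm,t}=\nu_{nm,t}-\nu_{mn,t}.\tag{9}$$

All proposals of peers are bounded by (1). Also $|p_{n,1}|\le\max\{G,|\lambda_0|\}$. Indeed, a larger positive price would force $E_{n,1}=\max X_n\ge0$, whereas (8) would give $E_{n,1}<0$. The negative case is symmetric. By (8), it follows that $|E_{nm,1}|\le K/\rho$.

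Fix $n\in\Omega$ and $m\in\omega_n^+$, and drop these indices. For constants $y$ and $\mu$, put

$$\phi_t=\frac\rho2(F_t-y)^2+\frac\rho2(E_t-y)^2+\frac{(\lambda_t-\mu)^2}{2\rho},\qquad \psi_t=\frac\rho2(E_t-F_{t-1})^2+\frac\rho2(DE_t)^2.$$

For $y\in Y$, set $y_{n0}=0$ and $\mu=0$, and let $\Phi_t(y)$ and $Q_t$ be the sums of $\phi_t$ and $\psi_t$ over all such pairs $(n,m)$. A superscript $\mathrm p$ restricts these sums to peer links. Finally, let

$$S_t(y)=\sum_n\sum_{m\in\omega_n}\nu_{nm,t}(E_{nm,t}-y_{nm})\ \ge0.$$

The next lemma is the usual ADMM estimate [1], [2], kept as an equality.

**Lemma 1.** *For every strategy, each pair $(n,m)$ satisfies*

$$(\lambda_t-\mu)(F_t-y)=(p_t+\nu_t-\mu)(E_t-y)+D\phi_t+\psi_t.\tag{10}$$

*Consequently, for every $y\in Y$,*

$$\pi_t=L(x_t,y)-S_t(y)-Q_t-D\Phi_t(y).\tag{11}$$

*Proof.* By translation, take $y=\mu=0$ in (10). From $F=E+D\lambda/\rho$ and (7),

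$$\lambda F=(p+\nu)E+\rho F\,DF+\rho E\,DE+\lambda D\lambda/\rho-D\lambda\,DF.$$

Now use $2z\,Dz=D(z^2)+(Dz)^2$ and $DF_t-D\lambda_t/\rho=E_t-F_{t-1}$. For (11), sum (10) with $\mu=0$. The left sides cancel on peer links and add up to $-\pi_t$ on the others. ∎

**Remark 1.** *$M$ is the best profit at a fixed point of the negotiation.* At a fixed point, $\lambda_{n0}=p_n$, and (9) makes $p_m-p_n$ normal to $J_{nm}$ at $F_{nm}$. The peer trades therefore minimize $L(x,\cdot)$, and the profit is $\min_yL(x,y)$.

Conversely, let $y$ minimize $L(x,\cdot)$. Linear programming duality gives prices $\mu_{nm}=\mu_{mn}$ such that $\mu_{nm}-p_n$ is normal to $I_{nm}$ at $y_{nm}$. Together with $\lambda_{n0}=p_n$ and $E_{n0}=s_n-y_n$, these trades and prices form a fixed point.

### B. Steering the Peers

**Lemma 2.** *For any sequence $x_t\in\Gamma$, $t\ge2$, the retailer can make (7) hold with these states. For all $y\in Y$ and $a\in\mathbb R^N$, its profit then satisfies*

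$$\sum_{t=1}^T\pi_t\ge\sum_{t=1}^T\big[L(x_t,y)-S_t(y)\big]-\Phi_T^{\mathrm p}(y)-K\Lambda,\tag{12}$$

*where*

$$\Lambda=\rho+\frac{1+\|a\|^2}\rho+\sum_{t=2}^{T+1}\Big(Q_t^{\mathrm p}+\rho\|Ds_t\|^2+\frac{\|p_t-a\|^2}\rho\Big).$$

*Proof.* The first proposals of the peers do not depend on the retailer. Given the prices $p_t$, equations (8) and (3) determine all later variables on peer links. Set $e_{n,t}=s_{n,t}-\sum_{m\in\omega_n}E_{nm,t}$. With $E_{n0}=e_n$, the remaining condition (7) at step $t+1$ reads

$$2\lambda_{n0,t}=\lambda_{n0,t-1}+p_{n,t+1}+2\rho\,De_{n,t+1}.\tag{13}$$

The retailer can enforce (13), since its proposal at step $t$ can give $\lambda_{n0,t}$ any value. Problem (2) has a unique solution, so by induction the peers make the planned proposals.

We have $\rho(De_{n,t})^2\le K(\rho\|Ds_t\|^2+Q_t^{\mathrm p})$. Recursion (13) contracts by $1/2$, which gives

$$\frac1\rho\sum_{t=0}^T(\lambda_{n0,t}-a_n)^2\le K\Lambda.\tag{14}$$

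Since $F_{n0}=e_n+D\lambda_{n0}/\rho$ and $e_n$ is bounded, the retailer's links contribute at most $K\Lambda$ to $\Phi_T+\sum_tQ_t$. Also $Q_1\le K\rho$ and $\Phi_0\ge0$. Summing (11) proves (12). ∎

### C. A Periodic Strategy

By (9), peer trades move slowly when $\rho$ is large, and they respond only to average prices. The retailer can therefore alternate between monopoly prices whose averages leave resale at rest. This is a mixed minimax strategy, played by time sharing.

Let $y^*$ attain $V$. The optimality conditions give $g_n\in\partial R_n^0(y_n^*)$ and $\zeta_n$ normal to $X_n$ at $y_n^*$ such that

$$y^*\in\arg\min_{y\in Y}\sum_n\bar p_ny_n,\qquad \bar p_n=g_n+\zeta_n.\tag{15}$$

The subdifferential of a maximum of affine functions over a compact set is the convex hull of the active slopes. Hence $g_n=\alpha_np_n'+(1-\alpha_n)p_n''$, where $\alpha_n\in[0,1]$ and both $(s_n',p_n')$ and $(s_n'',p_n'')$ attain $R_n^0(y_n^*)$. Choose also $(y_n^*,p_n^\circ)\in\Gamma_n^0$.

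Let $\rho$ be large, $k=\lceil\sqrt\rho\,\rceil$ and $\tau=\lfloor\delta\rho\rfloor$. The small constant $\delta>0$ is fixed in Appendix B. A *ramp* moves $s_n$ linearly during $k$ steps, through states in $\Gamma_n^0$.

---

**Algorithm 1** Periodic strategy of the retailer

From step 2 on, use Lemma 2 to repeat the following $\tau$ steps for every peer $n$.

1. Ramp from $0$ to $s_n'$. Hold $(s_n',p_n')$ for $\tau_n=\lfloor\alpha_n(\tau-5k)\rfloor$ steps.
2. Ramp to $s_n''$. Hold $(s_n'',p_n'')$ for $\tau-5k-\tau_n$ steps.
3. Ramp to $y_n^*$. Hold the *price spike* $(y_n^*,\,p_n^\circ+\zeta_n\tau/k)$ for $k$ steps.
4. Ramp back to $0$.

---

The spike lies in $\Gamma_n$ because $\zeta_n$ is normal to $X_n$ at $y_n^*$.

## IV. MARKET ANALYSIS

### A. Optimal Profit Analysis

**Theorem 1.** *Under Assumption 1, the following hold for all $T\ge1$.*

*(i) For every $\rho>0$,*

$$MT-K\Big(\rho+\frac1\rho\Big)\le\Pi_T\le\min\Big\{VT+K\Big(\rho+\frac1\rho\Big),\ MT+K\Big(\rho T+\frac1\rho\Big)\Big\}.$$

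*(ii) For every $\rho\ge1$,*

$$\Pi_T\ge VT-K\Big(\frac T{\sqrt\rho}+\rho\Big).$$

*For large $\rho$, Algorithm 1 attains this bound with every mismatch at most $K/\sqrt\rho$. It does so even if each trade of the retailer is settled anywhere between the two proposed quantities.*

*(iii) If $V>M$, there is $\kappa>0$, depending only on the market data, such that for every $\rho\ge1$,*

$$\Pi_T\le VT-\kappa\frac T{\sqrt\rho}+K\rho.$$

*Proof.* See Appendices A and B. ∎

For a fixed market and $T\to\infty$, the optimal profit is therefore as follows.

| Penalty | Case $V>M$ | Case $V=M$ |
|---|---|---|
| $\rho=\sqrt T$, as in [1] | $VT-\Theta(T^{3/4})$ | $MT+O(\sqrt T)$ |
| $\rho=1/\sqrt T$ | $MT+O(\sqrt T)$ | $MT+O(\sqrt T)$ |

With the penalty of [1], the long-run gain per step is exactly the duality gap $V-M$. The next theorem bounds it.

**Theorem 2.** *Under Assumption 1, $V\le NM$. For every $N$, the factor $N$ cannot be reduced, even for linear costs on the complete graph.*

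*Proof.* See Appendix C. ∎

Malueg and Snyder [12] bound the gain from discriminating among $N$ separate markets by the same factor. Theorem 2 is a counterpart for peers that buy, sell and resell under trade limits. Discrimination despite resale also occurs in [13], where the cause is a thin resale market.

### B. Properties of the Market Mechanism

*1) Energy balance:* The projection loop in [1, Algorithm 1] starts only when a mismatch exceeds a tolerance. For a fixed positive tolerance, $\rho=\sqrt T$ and large $T$, our strategy never triggers it. The lower bound (ii) thus holds with that loop in place. The upper bounds do need Assumption 1(d). They do not cover a projection that cancels a proposal after it has moved the price.

*2) Choice of the penalty:* By (i), the long-run gain vanishes whenever $\rho\to0$ and $\rho T\to\infty$. No fixed penalty achieves this in all markets. Multiplying $\rho$, $c$ and the costs by a common positive factor leaves the trades unchanged, so any penalty is large for a rescaled market with $V>M$.

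*3) Role of capacity limits:* Suppose that the costs are strictly convex quadratics and each $y_n^*$ is interior to $X_n$. Then $\zeta_n=0$. The maximizer in $R_n(y_n^*)$ is also unique. Indeed, where the profit is positive, it is the minimum of a nonconstant linear function and a strictly concave function of $p$. If it is nowhere positive, the only maximizer is $p=0$. By (15), these maximizers and $y^*$ form a saddle point, so $V=M$. For such costs, a gap requires some $y_n^*$ to lie at a capacity limit.

## V. ILLUSTRATIVE CASE STUDIES

### A. Two Consumers

Let $c=0$ and $I_{12}=I_{21}=[-10,10]$. Peer 1 wants up to 10 units and values each at 1. Peer 2 wants one unit and values it at 10. At a fixed point, resale prevents the retailer from serving peer 1 while charging peer 2 more, and $M=11$. In contrast, $V=20$, which is the entire social surplus.

The retailer charges 1 and 10. By (9), resale from peer 1 grows by only $9/(4\rho)$ per step. Before it becomes large, the retailer ramps the consumption of peer 1 to zero and briefly quotes it a price of order $\sqrt\rho$. Peer 1 must buy at that price while it unwinds its sales to peer 2. The retailer thereby recovers its losses from resale, up to lower-order terms, and starts again.

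### B. Prosumers with Limits on All Links

In [1], a prosumer has $0$ in the interior of $X_n$, and $I_{nm}=X_n$ on every link. The gain remains unbounded over markets when this rule also applies to the retailer's links.

**Proposition 1.** *For every integer $q\ge2$, there is a market of such prosumers with linear costs, and a number $\bar M>0$, with the following properties. No fixed point pays the retailer more than $\bar M$ per step. With $\rho=\sqrt T$, the retailer can earn $(q/8)\bar MT-O(T^{3/4})$ while all mismatches are $O(T^{-1/4})$.*

*Proof.* See Appendix D. ∎

## VI. CONCLUSION

Under Assumption 1, settling every OC-ADMM iterate with penalty $\sqrt T$ raises the retailer's long-run profit from a max-min value to the corresponding min-max value. The increase can approach a factor of $N$, and it requires only vanishing mismatches. Penalty $1/\sqrt T$ restores the max-min value.

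The exact formula concerns one informed retailer with unrestricted links, constant costs and no power flow constraints. For restricted links, we have shown that the gain can be arbitrarily large but have not determined it. A small penalty also slows price adjustment, and we claim no tracking guarantee for it.

## APPENDIX A
### PROOF OF THE UPPER BOUNDS IN THEOREM 1

*Part (i).* Sum (11) with $y=y^*$. Since $L(x_t,y^*)\le V$, we get $\Pi_T\le VT+\Phi_0(y^*)\le VT+K(\rho+1/\rho)$.

For $y,y'\in Y$, the difference $\Phi_t(y)-\Phi_t(y')$ involves only bounded peer quantities, so its absolute value is at most $K\rho$. The left side of (11) does not depend on $y$. Hence, for any interval $W$ of steps,

$$\sum_{t\in W}\big[L(x_t,y')-S_t(y')\big]\le\sum_{t\in W}L(x_t,y)+K\rho.\tag{16}$$

Take $W=\{t\}$, $y'=0$, and $y$ minimizing $L(x_t,\cdot)$. Then $L(x_t,0)-S_t(0)\le M+K\rho$. Since $\Phi_0(0)\le K/\rho$, summing (11) with $y=0$ gives the second upper bound.

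*Part (iii).* We show that beating $M$ requires repeated transitions, each costing order $\sqrt\rho$. A fast transition is penalized by $Q_t$, and a slow one spends too long in unprofitable states. This balance is familiar from phase transition problems [14].

Put $\gamma_n(s,p)=R_n(y_n^*)-p(y_n^*-s)$, which is nonnegative on $\Gamma_n$. By (11),

$$\sum_t\pi_t\le VT+K\rho-\sum_t\ell_t,\qquad \ell_t=\sum_n\gamma_n(x_{n,t})+S_t(y^*)+Q_t.\tag{17}$$

Let $k=\lceil\sqrt\rho\,\rceil$, $0<\varepsilon\le1$, and let $A\ge2$ be an integer. Suppose that an interval $W$ of $Ak^2$ steps has $\sum_W\ell_t\le\varepsilon k$. Let $\tilde p$ be the mean of $p_t$ over $W$. Inequality (16) with $y'=y^*$ gives

$$\sum_n\tilde p_n(y_n^*-y_n)\le K/A\qquad\text{for all }y\in Y.\tag{18}$$

Fix $n$ and split $W$ into blocks of $k$ steps. Some two adjacent blocks have mean prices that bracket $\tilde p_n$. There are thus probability weights $w_t\le1/k$ on these $2k$ steps with $\sum w_tp_{n,t}=\tilde p_n$. They satisfy $\sum w_t\gamma_n(x_{n,t})\le\varepsilon$.

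Since $(Ds_{n,t})^2\le KQ_t/\rho$, the Cauchy–Schwarz inequality shows that $s_{n,t}$ varies on these steps by at most

$$\sqrt{2k\cdot K\varepsilon k/\rho}\le K\sqrt\varepsilon.$$

The curve $\Gamma_n$ is monotone and contains every price. It therefore has a point $\tilde x_n=(\tilde s_n,\tilde p_n)$ with $\tilde s_n$ between the least and greatest of these values of $s_{n,t}$. By the subgradient inequality,

$$\begin{aligned}\gamma_n(\tilde x_n)-\sum_tw_t\gamma_n(x_{n,t})&=\sum_tw_tp_{n,t}(\tilde s_n-s_{n,t})\\&\le\sum_tw_t\big[C_n(\tilde s_n)-C_n(s_{n,t})\big]\le K\sqrt\varepsilon.\end{aligned}$$

Summing over $n$ gives $L(\tilde x,y^*)\ge V-K\sqrt\varepsilon$. With (18),

$$M\ge\min_yL(\tilde x,y)\ge V-K\sqrt\varepsilon-K/A.$$

Here $K$ does not depend on $\varepsilon$ or $A$. As $V>M$, we can fix $\varepsilon$ and $A$ so that this is impossible. Every interval of $Ak^2$ steps then loses more than $\varepsilon k$. Substituting $\sum_t\ell_t\ge\varepsilon k\lfloor T/(Ak^2)\rfloor$ into (17) proves (iii). ∎

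## APPENDIX B
### PROOF OF THE LOWER BOUNDS IN THEOREM 1

*Part (i).* Let $x=(s,p)$ attain $M$, and take $y$ and $\mu_{nm}$ from Remark 1. Steer to $x_t=x$ for $t\ge2$. Let $\Psi_t$ be the sum of $\phi_t$ over peer links with these $y$ and $\mu$. Since $(p_n-\mu_{nm})(E_{nm,t}-y_{nm})\ge0$, summing (10) over peer links gives

$$S_t(y)+Q_t^{\mathrm p}+D\Psi_t\le0\qquad(t\ge2).$$

Thus $\sum_{t\ge2}(S_t(y)+Q_t^{\mathrm p})$ and $\Psi_T$ are at most $\Psi_1\le K(\rho+1/\rho)$. Moreover, $\Phi_T^{\mathrm p}(y)\le2\Psi_T+K/\rho$, and (7) gives $|L(x_1,y)|+S_1(y)\le K(1+\rho)$. Lemma 2 with $a=p$ proves the claim.

For part (ii), we need to control the peer links during price spikes.

**Lemma 3.** *Suppose that $\|p_t\|\le K\sqrt\rho$ for all $t$, and that $\rho$ is large. There is $\theta\in(0,1)$, depending only on the market data, such that on every peer link*

$$|\lambda_t|+|\nu_t|+\rho\big(|DE_t|+|DF_t|+|E_t-F_t|\big)\le Kh_t,\qquad h_t=1+\sum_{j\le t}\theta^{t-j}\|p_j\|.$$

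*Proof.* Let $w=(E_{nm},E_{mn},\lambda/\rho)$, with norm

$$|w|^2=F_{nm}^2+\tfrac12(E_{nm}^2+E_{mn}^2)+(\lambda/\rho)^2.$$

For $p=0$, equations (8) and (3) define a continuous piecewise affine map $\mathcal T$ that does not depend on $\rho$. In general, $|w_t-\mathcal Tw_{t-1}|\le K\|p_t\|/\rho$.

The fixed points of $\mathcal T$ form the set $Z=\{(y,-y,0):y\in J_{nm}\}$. Indeed, a fixed point is balanced, and a nonzero price would put both proposals at their upper limits or both at their lower limits. This would make $J_{nm}$ a single point.

Adding (10) at the two ends, with $p=\mu=0$, gives

$$|\mathcal Tw-z|^2\le|w-z|^2-|\mathcal Tw-w|^2\qquad(z\in Z).\tag{19}$$

Robinson [15] proved that a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Apply this to $(\mathrm{Id}-\mathcal T)^{-1}$ at $0$, and let $d$ be the distance to $Z$. We obtain $d(w)\le K|w-\mathcal Tw|$ whenever $|w-\mathcal Tw|$ is small.

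By (19), $|w-\mathcal Tw|\le d(w)$. Using (19) again, there are $\theta\in(0,1)$ and $\varepsilon_0>0$ such that $d(\mathcal Tw)\le\theta d(w)$ whenever $d(w)\le\varepsilon_0$. Starting from $d(w_0)=|\lambda_0|/\rho$, induction yields $d(w_t)\le Kh_t/\rho\le\varepsilon_0$. Finally,

$$|Dw_t|\le d(w_{t-1})+K\|p_t\|/\rho\le Kh_t/\rho,$$

and (7) bounds $\nu_t$. ∎

*Part (ii).* For $\rho$ in a bounded range, the profit bound follows from (i) by enlarging $K$. Let $\rho$ be large, use Algorithm 1, and put $B=T/\sqrt\rho+\rho$.

The plan satisfies $\|p_t\|\le K\sqrt\rho$ and $\|Ds_t\|\le K/\sqrt\rho$. In each period, the sums of $\|p_t\|^2/\rho$ and $\rho\|Ds_t\|^2$ are at most $K\sqrt\rho$. There are at most $K(T/\rho+1)$ periods. Young's convolution inequality gives $\sum_{t\le T+1}h_t^2/\rho\le KB$. By Lemma 3, we have $\Phi_T^{\mathrm p}(y^*)\le K\rho$, and $\Lambda\le KB$ for $a=0$.

The term $p_{n,t}(y_n^*-s_{n,t})$ equals $R_n(y_n^*)$ on all but $5k$ steps of a period. It is bounded on ramps and zero on spikes. Hence $\sum_tL(x_t,y^*)\ge VT-KB$. By (12), it remains to prove

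$$\sum_{t\le T}S_t(y^*)\le KB.\tag{20}$$

The mean price over a period is $\tilde p=\bar p+O(\rho^{-1/2})$. Fix a peer link, oriented so that $\Delta=\tilde p_m-\tilde p_n\ge0$. Write $J_{nm}=[\underline y,\overline y]$ and $r_t=E_{nm,t}-F_{nm,t}$, and drop the link indices. The contribution of the link to $S_t(y^*)$ is

$$\xi_t(F_t-y^*)+(\nu_{nm,t}+\nu_{mn,t})r_t.$$

We have $F_t+r_t\in I_{nm}$ and $F_t-r_t\in-I_{mn}$. If $\xi_t>0$, one of these points is at the upper end of its interval, so $|F_t-\overline y|\le|r_t|$. Likewise, $\xi_t<0$ implies $|F_t-\underline y|\le|r_t|$. Let $\Xi^+$ and $\Xi^-$ be the sums of the positive and negative parts of $\xi_t$ over $t\le T$. By Lemma 3, the total contribution of the link is at most

$$(\overline y-y^*)\Xi^++(y^*-\underline y)\Xi^-+KB.\tag{21}$$

In one period, $\sum_t|p_{n,t}|\le(G+|\zeta_n|)\tau$. Since $\Delta\ge0$, the sum of $p_{m,t}-p_{n,t}$ over any interval is at least $-K_1\tau$, with $K_1$ independent of $\delta$. Fix $\delta$ so that $K_1\delta\le2(\overline y-\underline y)$ on every link. For large $\rho$, we also have $|r_t|<(\overline y-\underline y)/4$.

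A positive $\xi_i$ cannot be followed by a negative $\xi_j$. Otherwise, choose $i<j$ with $\xi_t\le0$ for $i<t\le j$. Equation (9) would give $F_j-F_i\ge-(\overline y-\underline y)/2$, contradicting the positions of $F_i$ and $F_j$.

Summing (9) up to the last negative $\xi_t$ therefore gives $\Xi^-\le K\rho$. Summing it up to $T$ gives $\Xi^+\le T\Delta+K\rho$. If $y^*=\overline y$, the first term of (21) vanishes. Otherwise, (15) implies $\bar p_m\le\bar p_n$, so $\Delta\le K/\sqrt\rho$. This proves (20).

Finally, Lemma 3 and (13) bound all link prices by $K\sqrt\rho$. Each mismatch equals $2|D\lambda|/\rho$ and is thus at most $K/\sqrt\rho$. Settling elsewhere between the proposed quantities changes the profit by at most $\sum_{n,t}|\lambda_{n0,t}||D\lambda_{n0,t}|/\rho$, which is at most $KB$ by (14). ∎

## APPENDIX C
### PROOF OF THEOREM 2

Let $\hat y$ minimize $\sum_nC_n(y_n)$ over $Y$. There are prices $\hat p_n\in\partial C_n(\hat y_n)$ such that $\hat y$ minimizes $\sum_n\hat p_ny_n$ over $Y$. Since $V\le\sum_nR_n(\hat y_n)$, it suffices to prove $R_n(\hat y_n)\le M$.

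Take $(s,v)\in\Gamma_n$ with $v(\hat y_n-s)>0$. By monotonicity, $v$ lies between $0$ and $\hat p_n$. For each $j$, let $p_j$ be the projection of $\hat p_j$ onto the segment between $0$ and $v$. Then $p_n=v$.

On every link, $p_i-p_j$ is zero or has the sign of $\hat p_i-\hat p_j$. Hence $\hat y$ also minimizes $\sum_jp_jy_j$. Each $p_j$ lies between $0$ and $\hat p_j$, so we can choose $(s_j,p_j)\in\Gamma_j$ with $p_j(\hat y_j-s_j)\ge0$, taking $s_n=s$. Therefore

$$M\ge\min_yL(x,y)=L(x,\hat y)\ge v(\hat y_n-s).$$

For tightness, take the complete graph with $c=0$ and $I_{nm}=[-1,1]$. For $\beta>1$, let $C_n(E)=\beta^nE$ on $X_n=[-\beta^{-n},0]$. Since $\sum_ny_n=0$, the sum $\sum_nR_n(y_n)$ is finite only if every $y_n=0$. As $R_n(0)=1$, we get $V=N$.

Now fix $x\in\Gamma$. If all $s_n=0$, then $L(x,0)=0$. Otherwise, let $j$ be the least index with $s_j<0$, so that $p_j\le\beta^j$. Let $j$ supply all other buyers, that is, $y_{jm}=-s_m$ for $m>j$. Then

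$$L(x,y)=p_j\sum_{m\ge j}|s_m|\le\frac\beta{\beta-1}.$$

Thus $V/M\ge N(1-1/\beta)$, which tends to $N$ as $\beta\to\infty$. ∎

## APPENDIX D
### PROOF OF PROPOSITION 1

Let $c=0$, $\beta=2q$, $u=\beta^{-q}/4$, and let $H\ge q/u$ be an integer. Take the complete graph with $H$ peers of each type $j=1,\dots,q$. A peer of type $j$ has $b_n=\beta^j$, cost $b_nE$, and $X_n=[-1/b_n,u]$. Then $N=qH$ and $J_{nm}=[-u,u]$.

*Fixed points.* A limit on a retailer link subtracts $\nu_{n0}E_{n0}\ge0$ from the profit in Remark 1. It therefore suffices to show that $M\le\bar M=2H$.

Fix $x\in\Gamma$. A buyer, meaning a peer with $s_n<0$, has $p_n\le b_n$ and $-p_ns_n\le1$. Other peers have $-p_ns_n\le0$. Let $j\le q$ be the least index such that at least $H/q$ peers have $p_n\le\beta^j$, and call these peers *cheap*. If there is no such index, then $L(x,0)\le H/q$.

Otherwise, fewer than $H/q$ buyers have type below $j$. Let the cheap peers supply, in equal shares, every buyer that is not cheap. Each link carries at most $q/H\le u$. All demand of types $j,\dots,q$ is then valued in $L$ at a price of at most $\beta^j$. Hence

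$$\min_yL(x,y)\le H/q+H\beta^j\sum_{i\ge j}\beta^{-i}\le2H.$$

*Strategy.* First ignore the limits on the retailer's links. For large $\rho$, the injection $s_{n,1}=O(1/\rho)$ is interior to $X_n$, so $p_{n,1}=b_n$ and $s_{n,1}<0$. Ramp each peer to $s_n=-1/(2b_n)$ at price $b_n$, and hold until step $2\tau$.

Afterwards, use periods of $\tau$ steps. In each period, all peers of types below $q$ simultaneously ramp to $u$, stay there for $k$ steps at price $b_n+(\beta^q-b_n)\tau/k$, and ramp back. They hold for the rest of the period. Type $q$ holds throughout. Outside spikes, every price is $b_n$.

Thus $p_{m,t}-p_{n,t}=(b_m-b_n)\sigma_t$, where $\sigma_t=1-\tau/k$ on spikes and $\sigma_t=1$ otherwise. The partial sums $\Sigma_t=\sum_{i\le t}\sigma_i$ lie in $[0,3\tau]$, and in $[\tau,3\tau]$ for $t\ge2\tau$. As long as no peer limit binds, (9) gives

$$F_{nm,t}=\frac{(b_m-b_n)\Sigma_t}{4\rho},\qquad \sum_{m\in\omega_n}F_{nm,t}=\frac{N(\bar b-b_n)\Sigma_t}{4\rho},\tag{22}$$

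where $\bar b\ge2\beta^{q-1}$ is the mean of the $b_n$. Choose $\delta$ so that both expressions are at most $u/2$ in absolute value. By Lemma 3, $E_{nm,t}$ is within $O(\rho^{-1/2})$ of both $F_{nm,t-1}$ and $F_{nm,t}$. Induction shows that no peer limit ever binds, so $S_t=0$.

We now check that $E_{n0,t}=s_{n,t}-\sum_{m\in\omega_n}E_{nm,t}$ lies in $X_n$. The sum is at most $u$ in absolute value. This gives the lower limit, and also the upper limit when $s_{n,t}\le0$. If $s_{n,t}>0$, then $t\ge2\tau$ and $b_n<\bar b$. By (22), the sum is then positive for large $\rho$, so $E_{n0,t}\le u$. Imposing the limits therefore changes no proposal.

Each peer contributes $1/2$ to $L(x_t,0)$ while holding. Its spikes and ramps lower its mean contribution by at most $u\beta^q+O(\rho^{-1/2})=1/4+O(\rho^{-1/2})$. The estimates of $\Lambda$, $\Phi_T^{\mathrm p}$ and the mismatches in Appendix B apply unchanged. Lemma 2 with $y=0$ gives a profit of at least $NT/4-O(T^{3/4})$, and $N/4=(q/8)\bar M$. ∎
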